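# Global Convergence of Certificate Training for Mean-Field Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A value-only solver for a mean-field game (MFG) predicts continuation values, rolls out their Gibbs policy, and is trained on a certificate that bounds exploitability by Bellman defects. This loss is nonconvex and nonsmooth, so it is unclear whether descending it leads to an equilibrium. We prove that under monotone interactions the certificate satisfies a first-order inequality normally obtained from convexity: $C(\phi)\le\langle p,\phi\rangle+B\|p\|_1$ for every subgradient $p$. The constant $B$ contains no distribution-mismatch coefficient and stays bounded as the entropy temperature $\tau$ vanishes. Hence every stationary point is an equilibrium, and subgradient flow reaches exploitability $\epsilon$ in time $O(\epsilon^{-1}\log\epsilon^{-1})$, uniformly over $\tau\le1$. Convergence extends to discrete steps and to overparameterized networks shared across instances. Conversely, every non-monotone interaction creates a spurious local minimum in some game, and we find the sharp amount of non-monotonicity that a given temperature tolerates. The usual alternatives have no such temperature-free guarantee. Training on a norm of the Bellman defect can take time $\Omega(1/\tau)$, and training on exact exploitability can take time $e^{\Omega(1/\tau)}$.

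## 1 Introduction

Neural MFG solvers replace repeated equilibrium computation with one offline training problem. Without equilibrium labels, they need a loss whose small values indicate an equilibrium. The Certified Equilibrium Neural Operator (CENO) of Anonymous (2026) provides one. It constructs a policy and a population from predicted values, then compares the largest Bellman defect with the population average of the defect. The resulting certificate bounds exploitability and serves as the training objective.

That bound describes the outcome of successful training, but leaves open whether training can succeed. The certificate passes through a softmax, a population rollout and an interaction that need not have a potential. Even for one agent, softmax policy gradient can take exponential time (Li et al., 2021). Yet in the CENO ablation, training on the certificate ends with lower exploitability than training on exploitability itself. This raises our question: **for which games does descent on the certificate find an equilibrium, and can this upper bound be provably easier to minimize than the quantity it bounds?**

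We answer both parts by differentiating the certificate along a direction chosen according to the subgradient. The derivative equals the certificate itself, plus a monotonicity form, plus a variance. Our contributions are as follows:

- **A complete characterization of benign interactions.** An interaction excludes spurious local minima in all games exactly when it is monotone. One gradient inequality covers all smooth interactions, with a sharp threshold and a sharp leading constant in the non-monotone case.
- **Global training guarantees.** Subgradient flow converges from every initialization, with no dependence on visitation probabilities or on $1/\tau$. We also give polynomial iteration bounds and a guarantee for shared networks.
- **Separation from the other objectives.** Exploitability and every norm of the defect have plateaus where the certificate has none. For exploitability the separation is exponential, already in the Beach Bar game.

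## 2 Related Work

The closest loss for general finite-state MFGs is MF-OMO (Guo et al., 2022), for which gradient descent is known to reach an equilibrium from sufficiently close initializations. The guarantee remains local in the recent account of Guo & Laurière (2026). Global results for descent on a loss use a potential (Meynard, 2026) or a contraction condition (Dong et al., 2026). We need neither. Monotone games can also be solved instance by instance with mirror or anchored iterations (Isobe et al., 2024; Aydın et al., 2026; Guillou et al., 2026). Those iterations are not descent methods for a fixed training loss, and we do not claim to improve their iteration counts.

For one agent, gradient domination of the policy objective involves a distribution-mismatch coefficient (Agarwal et al., 2021), while the tabular squared Bellman residual has no spurious stationary points (Lee & Yang, 2026). For monotone variational inequalities, using the Jacobian's quadratic form to obtain descent on a gap function is classical (Marcotte & Dussault, 1987; Fukushima, 1992), and we borrow that idea. When an agent makes one choice of state, the certificate is such a gap function, so the qualitative conclusion there is essentially theirs. Our additions are the dynamic setting, the converse, and an inequality that survives the Gibbs parameterization with bounded constants. Section 5 shows that exploitability, the natural gap function of the dynamic game, lacks this last property.

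## 3 Preliminaries

### 3.1 Finite-State Mean-Field Games

A game has a set $\mathcal X$ of $S\ge2$ states, at most $|\mathcal A|$ actions per state, horizon $H\ge2$, initial law $m_0$, and population-independent kernels $P_h(\cdot\mid x,a)$. Against a population trajectory $m$, a policy $\pi$ costs
$$\mathcal J_m(\pi)=\mathbb E_\pi\Big[\sum_{h=0}^{H-1}\big(c_h(X_h,A_h)+f_h(X_h,m_h)+\tau\log\pi_h(A_h\mid X_h)\big)+g(X_H)\Big],$$
where $\tau>0$. When $\pi$ generates $m$, its exploitability is $\mathrm{Expl}=\mathcal J_m(\pi)-\min_{\pi'}\mathcal J_m(\pi')$. The pair is an equilibrium exactly when this vanishes.

Write $f_h(m)$ for the vector $f_h(\cdot,m)$. Throughout, $f_h$ is $C^1$ near the simplex, and its partial derivatives on the simplex are bounded by $L$. Let $\delta_h\ge0$ be the least number such that, for all distributions $m,m'$,
$$\langle m-m',f_h(m)-f_h(m')\rangle\ge-\delta_h\|m-m'\|_1^2 .$$
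Differentiating and integrating along segments shows that this is equivalent to $\langle z,Df_h(m)z\rangle\ge-\delta_h\|z\|_1^2$ for all $m$ and all zero-sum $z$. The interaction is *monotone* if $\delta_h=0$. Set
$$\delta=\sum_{h=1}^{H-1}\delta_h,\qquad \varepsilon_0=4(\delta-\tau)_+,$$
$$B=\|g\|_\infty+H\big(\|c\|_\infty+\|f\|_\infty+2L+\tau\log|\mathcal A|\big)+4\tau .$$
In particular, $\varepsilon_0=0$ for monotone games.

### 3.2 Value-Only Solutions and the Certificate

Let $\mathcal R_h$ be the set of states reachable at time $h$. Vectors at time $h$ are indexed by $\mathcal R_h$. A prediction is $\phi=(\phi_1,\dots,\phi_{H-1})\in\mathbb R^d$, where $d\le SH$, and we fix $\phi_H=g$. It determines
$$\pi_h(a\mid x)\propto e^{-(c_h(x,a)+P_h\phi_{h+1}(x,a))/\tau},\qquad m_{h+1}=m_hM_h,$$
where $M_h$ is the transition matrix of $\pi_h$. The interaction does not depend on the action, so it cancels from the policy. The Bellman defect is
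$$r_h=\phi_h-f_h(m_h)-T_h,\qquad T_h(x)=-\tau\log\sum_a e^{-(c_h(x,a)+P_h\phi_{h+1}(x,a))/\tau},$$
and the certificate is
$$C(\phi)=\sum_{h=1}^{H-1}\Big(\max_{x\in\mathcal R_h}r_h(x)-\langle m_h,r_h\rangle\Big).\tag{1}$$
We use one result of Anonymous (2026, Theorem 1): $0\le\mathrm{Expl}(\phi)\le C(\phi)$ for every $\phi$. Bounding each defect at $\phi=0$ also gives $C(0)\le2B$.

For distributions $\nu_h$ on $\mathcal R_h$, put $C_\nu=\sum_h\langle\nu_h-m_h,r_h\rangle$, so that $C=\max_\nu C_\nu$. The Clarke subdifferential is
$$\partial C(\phi)=\{\nabla C_\nu(\phi):C_\nu(\phi)=C(\phi)\}.$$
A point is *stationary* if $0\in\partial C(\phi)$. A *subgradient flow* of a loss $\ell$ is a locally absolutely continuous curve with $\dot\phi\in-\partial\ell(\phi)$ almost everywhere.

## 4 Methodology

### 4.1 Gradient Domination of the Certificate

Fix $\phi$ and $\nu$, and put $z_h=\nu_h-m_h$ and $F_h=Df_h(m_h)$. Directions $v\in\mathbb R^d$ are extended by $v_H=0$. For $w\in\mathbb R^d$, let $V[w]$ be its value under the current policy, that is, the solution of $v_h=w_h+M_hv_{h+1}$. Define
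$$u=V\big[(r_h+F_h^\top z_h)_h\big]$$
and the positive semidefinite form
$$\mathcal Q(v,v')=\sum_{h=0}^{H-2}\sum_x m_h(x)\,\mathrm{Cov}_{a\sim\pi_h(\cdot\mid x)}\big(P_hv_{h+1}(x,a),P_hv'_{h+1}(x,a)\big).$$
The gradient $p=\nabla C_\nu(\phi)$ then satisfies
$$\langle p,v\rangle=\sum_{h=1}^{H-1}\langle z_h,v_h-M_hv_{h+1}\rangle+\frac1\tau\mathcal Q(u,v).\tag{2}$$
The second term acts through changes of the policy and can be exponentially small when the softmax saturates. The first term does not involve the derivative of the softmax. Choosing $v=u$ gives
$$\langle p,u\rangle=C_\nu(\phi)+\sum_h\langle z_h,F_hz_h\rangle+\frac1\tau\mathcal Q(u,u).\tag{3}$$
Under monotonicity, both extra terms are non-negative. Moreover, $\phi-u$ is the value of the current policy for bounded stage costs. These observations lead to the main result.

**Theorem 1 (Gradient Domination).** *For every game, every $\phi$ and every $\nu$, the gradient $p=\nabla C_\nu(\phi)$ satisfies $C_\nu(\phi)\le\langle p,\phi\rangle+B\|p\|_1+\varepsilon_0$. In particular,*
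$$\mathrm{Expl}(\phi)\le C(\phi)\le\langle p,\phi\rangle+B\|p\|_1+4(\delta-\tau)_+\qquad\text{for all }p\in\partial C(\phi).\tag{4}$$
*If $\delta\le\tau$, every stationary point has zero certificate and generates an equilibrium.*

Appendix A.1 proves (2) and the theorem. When $\varepsilon_0=0$, (4) is the inequality obeyed by a convex function that vanishes somewhere in the cube $\mathcal B=\{\psi:\|\psi\|_\infty\le B\}$. It also has a form without derivatives, proved in Appendix A.2.

**Corollary 2 (Absence of Plateaus).** *For every $\phi$ and $t\in[0,1]$, there is $\psi\in\mathcal B$ with*
$$C\big((1-t)\phi+t\psi\big)\le(1-t)C(\phi)+t\varepsilon_0 .$$

In a monotone game, a move of sup-norm at most $\rho\le B$ from the origin can therefore remove a fraction $\rho/B$ of the certificate. The next theorem, proved in Appendix A.3, shows that the assumptions on the interaction cannot be relaxed.

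**Theorem 3 (Necessity and Sharpness).**

*(a) An interaction $f$ is monotone if and only if, in every game with $f_h=f$ and at every temperature, all local minimizers of $C$ generate equilibria.*

*(b) For every $\delta>\tau>0$, some game with these parameters has a local minimizer of $C$ with positive exploitability.*

*(c) The factor $4$ in (4) cannot be replaced by a smaller constant, even at local minimizers.*

### 4.2 Convergence of Certificate Training

Inequality (4) weakens as $\phi$ grows, but its term $\langle p,\phi\rangle$ is exactly what controls that growth along the flow. Continuous-time training therefore needs no projection or regularization. For discrete time, we consider the exact certificate and also its smoothing $C^\beta$, in which each maximum in (1) becomes $\beta\log\sum_xe^{r_h(x)/\beta}$.

**Theorem 4 (Global Convergence).**

*(a) For any initialization and $0<\epsilon<C(\phi(0))$, every subgradient flow of $C$ has $C(\phi(t))\le\varepsilon_0+\epsilon$ whenever*
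$$t\ge\frac{\|\phi(0)\|_2^2+dB^2\log\big(C(\phi(0))/\epsilon\big)}{\epsilon}.$$

*For the remaining parts, let each $f_h$ be $C^2$ with second partial derivatives also bounded by $L$, and start at $\phi^0=0$.*

*(b) Subgradient descent on $C$, projected onto $\mathcal B$ and with a suitable constant step, produces an iterate with $C\le\varepsilon_0+\epsilon$ within $O(d^2B^8H^7\tau^{-4}\epsilon^{-4})$ steps.*

*(c) Let $\beta=\epsilon/(2H\log S)$ and $\gamma_k=2/(k+2)$. Sign descent with weight decay,*
$$\phi^{k+1}=(1-\gamma_k)\phi^k-\gamma_kB\,\mathrm{sign}\big(\nabla C^\beta(\phi^k)\big),$$
*has $C(\phi^k)\le\varepsilon_0+\epsilon$ whenever*
$$k\ge\frac{80B^3H^3}{\tau^2\epsilon}+\frac{8B^4H^2\log S}{\tau^2\epsilon^2}.$$

The proof is in Appendix A.4. The flow time in (a) stays bounded as $\tau\to0$, and its dependence on $\epsilon$ is optimal up to the logarithm (Appendix A.6). The iteration counts do depend on $1/\tau$, because the steps must resolve the softmax.

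### 4.3 From Single Instances to Neural Operators

Consider a network $\mathcal N_\theta$ trained on instances $\xi_1,\dots,\xi_n$ with loss $\mathcal L(\theta)=\frac1n\sum_iC_{\xi_i}(\mathcal N_\theta(\xi_i))$. Suppose each instance has $\delta\le\tau$, and let $B$ and $d$ be the largest of their constants. Assume that $\Phi(\theta)=n^{-1/2}(\mathcal N_\theta(\xi_i))_i$ is $C^1$. By Theorem 1, any stationary $\theta$ at which $D\Phi$ is surjective solves all $n$ instances.

We obtain a rate in the lazy regime of Chizat et al. (2019). Take the initial weights as the origin and subtract the initial output, so that $\Phi(0)=0$.

**Theorem 5 (Shared Network).** *Let $0<\epsilon\le B/2$ and $\lambda=\log(2B/\epsilon)$. Suppose $\|D\Phi(0)^\top y\|_2\ge\sigma\|y\|_2$ for all $y$, with $\sigma>0$, and put $R=3B\sqrt{d\lambda}/\sigma$. Suppose $D\Phi$ is $\gamma$-Lipschitz on $\|\theta\|_2\le R$, with*
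$$\gamma\le\frac{\sigma^2}{9B\sqrt d\,\lambda}.$$
*Then every subgradient flow of $\mathcal L$ from $0$ has $\mathcal L(\theta(t))\le\epsilon$ for all $t\ge R^2/\epsilon$.*

The proof is in Appendix A.5. Multiplying the output by $\alpha$ multiplies both $\sigma$ and $\gamma$ by $\alpha$. The hypotheses therefore hold for any $C^2$ network with a surjective initial Jacobian, once its output scale is large enough.

## 5 Comparison of Training Objectives

We now compare the three objectives of the CENO ablation under the same parameterization by $\phi$. A loss $\ell$ has a *$(\rho,\eta)$-plateau* if $\ell(\phi)\ge\ell(0)-\eta$ whenever $\|\phi\|_\infty\le\rho$. All flows below start at $0$.

The Beach Bar game of Anonymous (2026) is played on a $16\times16$ grid with four unit moves and a stay action. It has $H=12$, $g=0$, $c_h(x,a)=0.1|a|+0.02\|x-(7.5,7.5)\|_1$ and $f_h(m)=\alpha m$, with $\alpha\in[1,4]$.

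**Theorem 6 (Separation of Objectives).**

*(a) In Beach Bar with a point-mass initial law, exploitability has a $(1/40,O(e^{-1/(20\tau)}))$-plateau as $\tau\to0$. Its gradient flow has $\mathrm{Expl}\ge10$ for time $\Omega(e^{1/(20\tau)})$.*

*(b) At $\tau=1/2$ and every even $H\ge4$, there is a two-state game with $f=g=0$ and $|c|\le1$ in which the gradient flow of exploitability has $\mathrm{Expl}\ge H/10$ for time $(3/2)^{H/2}/(32H)$.*

*(c) Let $N$ be any seminorm on $\mathbb R^3$ that vanishes at most on constants, and let $\omega\ge1$. There is a monotone three-state game with $H=2$ in which $N(r_1)^\omega$ has a $(1/8,O(\tau))$-plateau as $\tau\to0$. Its subgradient flows have $\mathrm{Expl}=\Omega(1)$ for time $\Omega(1/\tau)$.*

The proof is in Appendix A.6. In the game of (b), the certificate flow reaches any fixed accuracy in time $O(H^3\log H)$. The table summarizes the behavior as $\tau\to0$.

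| Objective | Games | Relative decrease available at a small fixed distance | Flow time to a small fixed exploitability |
|---|---|---|---|
| Certificate | every monotone game | $\Omega(1)$ | $O(1)$ |
| Norm of the defect | game in (c) | $O(\tau)$ | $\Omega(1/\tau)$ |
| Exploitability | Beach Bar | $e^{-\Omega(1/\tau)}$ | $e^{\Omega(1/\tau)}$ |

The third column is unaffected by rescaling a loss or its learning rate. Part (c) includes the span $\max r-\min r$, which is also a shift-invariant bound on exploitability. Shift invariance alone therefore does not remove plateaus, and the population average in (1) matters. These are worst-case statements and do not predict the ranking in a particular experiment.

## 6 Conclusion

The CENO certificate has no spurious stationary points or plateaus under monotonicity, and monotonicity is necessary for this to hold across games. Minimizing the certificate can be exponentially faster than minimizing exploitability. Our results require $C^1$ interactions, so capped congestion barriers must first be smoothed. The network guarantee concerns a finite training set in the lazy regime, and does not cover generalization to new instances.

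## A Theoretical Appendix

### A.1 Proof of Gradient Domination

**Derivative of the certificate.** Dots denote derivatives in a direction $v$. We begin with the usual policy-gradient calculation. The Gibbs formula gives
$$\dot\pi_h(a\mid x)=-\tfrac1\tau\,\pi_h(a\mid x)\big(P_hv_{h+1}(x,a)-M_hv_{h+1}(x)\big).$$
Since $\dot m_{h+1}=\dot m_hM_h+m_h\dot M_h$,
$$\langle\dot m_{h+1},u_{h+1}\rangle-\langle\dot m_h,M_hu_{h+1}\rangle=-\frac1\tau\sum_xm_h(x)\,\mathrm{Cov}_{\pi_h(\cdot\mid x)}(P_hu_{h+1},P_hv_{h+1}).$$
Sum over $h=0,\dots,H-2$. Using $\dot m_0=0$, $u_H=0$ and the definition of $u$, we obtain
$$\sum_{h=1}^{H-1}\langle\dot m_h,r_h+F_h^\top z_h\rangle=-\frac1\tau\mathcal Q(u,v).\tag{5}$$
Also $\dot T_h=M_hv_{h+1}$, so $\dot r_h=v_h-M_hv_{h+1}-F_h\dot m_h$. Therefore
$$\langle p,v\rangle=\sum_h\big(\langle z_h,\dot r_h\rangle-\langle\dot m_h,r_h\rangle\big)=\sum_h\langle z_h,v_h-M_hv_{h+1}\rangle-\sum_h\langle\dot m_h,r_h+F_h^\top z_h\rangle .$$
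Together with (5), this proves (2), and hence (3).

**Bound on $\phi-u$.** Let $\bar c_h(x)=\sum_a\pi_h(a\mid x)\big(c_h(x,a)+\tau\log\pi_h(a\mid x)\big)$. The Gibbs formula gives $T_h=\bar c_h+M_h\phi_{h+1}$. Thus $\psi=\phi-u$ satisfies $\psi_H=g$ and
$$\psi_h-M_h\psi_{h+1}=\bar c_h+f_h(m_h)-F_h^\top z_h .$$
We have $\|\bar c_h\|_\infty\le\|c\|_\infty+\tau\log|\mathcal A|$ and $\|F_h^\top z_h\|_\infty\le2L$. As $M_h$ is stochastic, $\|\psi\|_\infty\le B-4\tau$. Consequently,
$$\langle p,u\rangle\le\langle p,\phi\rangle+(B-4\tau)\|p\|_1 .\tag{6}$$
For monotone games, (3) and (6) already prove the theorem.

**Non-monotone interactions.** Let $\zeta=\max_h\|z_h\|_1\le2$ be attained at time $k$. Take $v=V[w]$, where $w_k=\mathrm{sign}(z_k)$ and $w_h=0$ for $h\ne k$.

Consider the Doob martingale of $w_k(X_k)$ under $\pi$, revealing $X_0,A_0,X_1,\dots$ in turn. For $h<k$, the $h$-th term of $\mathcal Q(v,v)$ is the second moment of the increment on revealing $A_h$. The later terms vanish. Orthogonality of increments gives $\mathcal Q(v,v)\le\mathrm{Var}\,w_k(X_k)\le1$.

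By (2) and Cauchy–Schwarz,
$$\zeta=\langle p,v\rangle-\tfrac1\tau\mathcal Q(u,v)\le\|p\|_1+\tfrac1\tau\sqrt{\mathcal Q(u,u)} .$$
Hence $\mathcal Q(u,u)/\tau\ge\tau(\zeta-\|p\|_1)_+^2\ge\tau\zeta^2-4\tau\|p\|_1$. Since $\sum_h\langle z_h,F_hz_h\rangle\ge-\delta\zeta^2$, identity (3) yields
$$C_\nu(\phi)\le\langle p,u\rangle+4\tau\|p\|_1+(\delta-\tau)\zeta^2 .$$
Now apply (6) and $\zeta\le2$. ∎

### A.2 Proof of Absence of Plateaus

The function $W(t)=\min_{\psi\in\mathcal B}C((1-t)\phi+t\psi)-\varepsilon_0$ is Lipschitz on $[0,1]$. Fix $t<1$, and let $y\in(1-t)\phi+t\mathcal B$ attain the minimum. The directional derivative of $C$ is $C'(y;v)=\max_{p\in\partial C(y)}\langle p,v\rangle$. The minimax theorem and (4) give
$$\min_{\psi\in\mathcal B}C'(y;\psi-y)=\max_{p\in\partial C(y)}\big(-B\|p\|_1-\langle p,y\rangle\big)\le-W(t).$$
For the minimizing $\psi$ and $0<s<1-t$, the point $y+\frac{s}{1-t}(\psi-y)$ lies in $(1-t-s)\phi+(t+s)\mathcal B$. Thus $W'(t)\le-W(t)/(1-t)$ wherever $W'$ exists, and $W(t)/(1-t)$ is non-increasing. This proves the claim for $t<1$. Continuity gives $t=1$. ∎

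### A.3 Proof of Necessity and Sharpness

The forward implication in (a) follows from Theorem 1. The other claims use one construction.

**Reduction to one variable.** Take a distribution $\bar m$ of full support and a zero-sum vector $e\ne0$ with $\bar m\pm e\ge0$. Let $H=2$, with two actions $\pm$ and $P_0(\cdot\mid x,\pm)=\bar m\pm e$. Set $c_0=g=0$ and $c_1(x,\cdot)=b(x)+\tau\log2$. The number $\beta=\langle e,b\rangle$ can be chosen freely. Omitting the time index $1$,
$$m=\bar m+se,\qquad s=-\tanh(\langle e,\phi\rangle/\tau),\qquad r=\phi-f(m)-b .$$
Put $\chi(s)=\tau\,\mathrm{artanh}\,s+\langle e,f(\bar m+se)\rangle$. The vector $y=\max r-r\ge0$ satisfies $\langle e,y\rangle=\chi(s)+\beta$.

Let $\lambda=\min_{e(x)>0}\bar m(x)/e(x)\ge1$ be attained at $x_0$. Since $\bar m-\lambda e\ge0$,
$$C(\phi)=\langle\bar m-\lambda e,y\rangle+(\lambda+s)\langle e,y\rangle\ge\Gamma(s):=(\lambda+s)(\chi(s)+\beta).$$
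For any $s\in(-1,1)$ with $\Gamma(s)>0$, the prediction
$$\phi=f(\bar m+se)+b-\frac{\chi(s)+\beta}{e(x_0)}\mathbf 1_{x_0}$$
induces this $s$ and attains equality. Each local minimizer of $\Gamma$ with positive value therefore gives a local minimizer of $C$.

The unique best response there has parameter $-\tanh(\langle e,f(m)+b\rangle/\tau)$. This differs from $s$ because $\chi(s)+\beta\ne0$. Hence the exploitability is positive.

**Parts (a) and (b).** Suppose $\tau<-\langle e,Df(\bar m)e\rangle$. Then $\chi'(0)<0$, while $\chi(s)\to\infty$ as $s\to1$. So $\chi$ attains its minimum over $[0,1)$ at some $s_1>0$, with $\chi(s_1)<\chi(0)$.

Choose $\beta$ slightly above $-\chi(s_1)$. Then $\Gamma>0$ on $[0,1)$ and $\Gamma(s_1)<\Gamma(0)$, so $\Gamma$ has a positive local minimum in $(0,1)$.

If $f$ is not monotone, continuity of $Df$ gives a full-support $\bar m$ and a small $e$ with $\langle e,Df(\bar m)e\rangle<0$. Taking $\tau$ small proves (a). For (b), take $S=2$, $f(m)=-2\delta m$, $\bar m=(\frac12,\frac12)$ and $e=(\frac12,-\frac12)$. This interaction has parameter $\delta$, and $\langle e,Df\,e\rangle=-\delta$.

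**Part (c).** In the last game, fix $\beta\in(\delta,3\delta)$. Then
$$\Gamma(s)=\Gamma_0(s)+\tau(1+s)\,\mathrm{artanh}\,s,\qquad\Gamma_0(s)=(1+s)(\beta-\delta s).$$
The function $\Gamma_0$ strictly decreases on $[s_0,1]$, where $s_0=(\beta-\delta)/(2\delta)\in(0,1)$. For small $\tau$, the minimum of $\Gamma$ over $[s_0,1)$ is therefore interior. Its value is at least $\Gamma_0(1)=2(\beta-\delta)$, which tends to $4\delta$ as $\beta\to3\delta$. ∎

### A.4 Proof of Global Convergence

Every loss in this paper is a finite convex function composed with a $C^1$ map. Each of its subgradients is thus the gradient of a $C^1$ function touching the loss from below.

**Lemma A.1 (Flow estimates).** *Subgradient flows $\theta(t)$ of these losses exist for all time. Writing $\ell_t=\ell(\theta(t))$, we have $\dot\ell_t=-\|\dot\theta\|_2^2$ almost everywhere, and*
$$\|\theta(t)-\theta(0)\|_2^2\le t(\ell_0-\ell_t).\tag{7}$$
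*If $0<\ell(\theta)\le\langle p,\theta\rangle+D\|p\|_2$ for all $p\in\partial\ell(\theta)$ along the flow up to time $t$, then*
$$\|\theta(t)\|_2^2+t\ell_t\le\|\theta(0)\|_2^2+D^2\log(\ell_0/\ell_t).\tag{8}$$

*Proof.* Where $\theta$ and $\ell_t$ are differentiable, $\ell_t$ has the same derivative as any $C^1$ function touching it from below. Taking the one with gradient $p=-\dot\theta$ gives $\dot\ell_t=-\|\dot\theta\|_2^2$. Cauchy–Schwarz gives (7).

An upper semicontinuous differential inclusion with nonempty compact convex values has local solutions (Aubin & Cellina, 1984, Chapter 2). Our losses are bounded below, so (7) excludes blow-up.

Finally, under the last hypothesis,
$$\frac{d}{dt}\|\theta\|_2^2=-2\langle p,\theta\rangle\le-2\ell+2D\|p\|_2\le-\ell+\frac{D^2\|p\|_2^2}{\ell}=-\ell-D^2\frac{d}{dt}\log\ell .$$
Integrate, using that $\ell_t$ is non-increasing. ∎

**Part (a).** By (4), inequality (8) applies to $\ell=C-\varepsilon_0$ with $D=B\sqrt d$. If $\ell_t>\epsilon$, it gives $t\epsilon<\|\phi(0)\|_2^2+dB^2\log(C(\phi(0))/\epsilon)$.

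**Lemma A.2 (Derivative bounds).** *Under the $C^2$ assumption, at points of $\mathcal B$ and in directions $\|v\|_\infty\le1$,*
$$|\dot C_\nu|\le G:=\frac{4BH^2}{\tau},\qquad|\ddot C_\nu|\le\Lambda:=\frac{5BH^3}{\tau^2},\qquad|\ddot C^\beta|\le\Lambda_\beta:=\Lambda+\frac{HB^2}{4\tau^2\beta}.$$

*Proof.* With $\xi=P_hv_{h+1}(x,\cdot)\in[-1,1]$, we have $\dot\pi=-\pi(\xi-\mathbb E\xi)/\tau$ and $\ddot\pi=\pi\big((\xi-\mathbb E\xi)^2-\mathrm{Var}\,\xi\big)/\tau^2$. Their $\ell_1$ norms are at most $1/\tau$ and $2/\tau^2$.

Put $\kappa=H/\tau$. Differentiating $m_h=m_0M_0\cdots M_{h-1}$ gives $\|\dot m_h\|_1\le\kappa$ and $\|\ddot m_h\|_1\le h(h+1)/\tau^2\le\kappa^2$. Hence
$$\|r_h\|_\infty\le3B,\qquad\|\dot r_h\|_\infty\le2+L\kappa\le\frac B{2\tau},\qquad\|\ddot r_h\|_\infty\le\frac1\tau+2L\kappa^2 .$$
The first derivative of $\langle\nu_h-m_h,r_h\rangle$ is at most $B/\tau+3B\kappa\le4B\kappa$ in absolute value. The second is at most
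$$2/\tau+4L\kappa^2+B\kappa/\tau+3B\kappa^2\le5B\kappa^2,$$
using $B\ge4\tau$, $B\ge4L$ and $H\ge2$. Smoothing adds $\mathrm{Var}_{\nu_h}(\dot r_h)/\beta$ to the second derivative, where $\nu_h\propto e^{r_h/\beta}$. Sum over $h$. ∎

**Part (b).** We use the Moreau envelope argument of Davis & Drusvyatskiy (2019), with Corollary 2 in the role that hidden convexity plays for Fatkhullin et al. (2024). Let
$$E(\phi)=\min_{y\in\mathcal B}\big(C(y)+\Lambda\|y-\phi\|_2^2\big),$$
and let $y$ attain $E(\phi^k)$. For $p^k\in\partial C(\phi^k)$, Lemma A.2 gives $\|p^k\|_2\le G$ and
$$\langle p^k,y-\phi^k\rangle\le C(y)-C(\phi^k)+\tfrac\Lambda2\|y-\phi^k\|_2^2\le E(\phi^k)-C(\phi^k).$$
Projection is non-expansive, so a step of size $\eta$ satisfies
$$E(\phi^{k+1})\le E(\phi^k)-2\Lambda\eta\big(C(\phi^k)-E(\phi^k)\big)+\Lambda\eta^2G^2 .$$
Put $e_k=(C(\phi^k)-\varepsilon_0)_+\le6BH$. Corollary 2 gives $E(\phi^k)\le C(\phi^k)-te_k+4\Lambda dB^2t^2$ for $t\in[0,1]$. Choosing $t=e_k/(8\Lambda dB^2)\le1$ yields $C(\phi^k)-E(\phi^k)\ge e_k^2/(16\Lambda dB^2)$.

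Since $E\ge0$ and $E(0)\le2B$, summation gives
$$\frac1K\sum_{k<K}e_k^2\le8dB^2\Big(\frac{2B}{\eta K}+\Lambda\eta G^2\Big).$$
This is at most $\epsilon^2$ for $\eta=\epsilon^2/(16dB^2\Lambda G^2)$ and $K\ge32dB^3/(\eta\epsilon^2)$.

**Part (c).** The update is the Frank–Wolfe method on $\mathcal B$, as noted by Xie & Li (2024). For $\nu_h\propto e^{r_h/\beta}$, we have $\nabla C^\beta=\nabla C_\nu$ and
$$C\le C^\beta\le C_\nu+\beta H\log S=C_\nu+\epsilon/2 .$$
Put $e_k=C^\beta(\phi^k)-\varepsilon_0-\epsilon/2$ and $p=\nabla C^\beta(\phi^k)$. Theorem 1 gives $\langle p,\phi^k\rangle+B\|p\|_1\ge e_k$. Each step has sup-norm at most $2B\gamma_k$, so
$$e_{k+1}\le(1-\gamma_k)e_k+2\gamma_k^2B^2\Lambda_\beta .$$
As $\gamma_0=1$, induction gives $e_k\le8B^2\Lambda_\beta/(k+2)$ for $k\ge1$. This is at most $\epsilon/2$ for the stated $k$. ∎

### A.5 Proof for Shared Networks

A subgradient of $\mathcal L$ has the form $q=D\Phi(\theta)^\top y$, where $y=n^{-1/2}(p_i)_i$ and $p_i\in\partial C_{\xi_i}$. Averaging (4) gives
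$$\mathcal L(\theta)\le\langle y,\Phi(\theta)\rangle+B\sqrt d\,\|y\|_2 .$$
Let $\|\theta\|_2\le R$. Since $\gamma R\le\sigma/2$, we have $\|y\|_2\le2\|q\|_2/\sigma$. Also,
$$\|\Phi(\theta)-D\Phi(\theta)\theta\|_2\le\gamma R^2/2\le B\sqrt d/2 .$$
Therefore $\mathcal L\le\langle q,\theta\rangle+D\|q\|_2$ on this ball, with $D=3B\sqrt d/\sigma$.

As long as the flow has stayed in the ball and $\mathcal L>\epsilon$, inequality (8) and $\mathcal L(0)\le2B$ give
$$\|\theta(t)\|_2^2+t\epsilon<D^2\lambda=R^2 .$$
So the flow can reach neither the boundary nor time $R^2/\epsilon$ while $\mathcal L>\epsilon$. The loss never increases, which completes the proof. ∎

### A.6 Proof of Separation of Objectives

By (7), a flow from $0$ on a $(\rho,\eta)$-plateau stays in the cube $\|\phi\|_\infty\le\rho$ up to time $\rho^2/\eta$.

**Part (a).** For $\|\phi\|_\infty\le1/40$, the action value of every move exceeds that of staying by at least $1/20$. Each move thus has probability at most $\eta=e^{-1/(20\tau)}$. The population is within $O(\eta)$ of the initial point mass at all times, and $\tau$ times the policy entropy is $O(\eta)$.

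The best-response value is Lipschitz in the population, uniformly in $\tau$. Throughout the cube, exploitability is therefore within $O(\eta)$ of that of the policy that always stays. This gives the plateau.

Against that policy, moving to a neighboring cell once and then staying saves at least $11\alpha-0.1-11\cdot0.02\ge10.68$.

**Part (b).** This is a version of the standard vanishing-gradient chain (Agarwal et al., 2021). Let $H=2n$, with states *on* and *off* and actions *keep* and *drop*. The agent starts *on*. For $h<n$, *drop* sends *on* to *off*, and all other transitions preserve the state. The cost is $-1$ at *on* for $h\ge n$ and zero otherwise.

For $\|\phi\|_\infty\le1/8$, the probability of *keep* is at most $(1+e^{-1/2})^{-1}<2/3$. Thus $\mathcal J\ge-n\log2-n(2/3)^n$ on the cube, while $\mathcal J\le-n\log2$ at $0$. This is a $(1/8,\,n(2/3)^n)$-plateau.

Keeping for $n$ steps and then randomizing costs $-n-\frac n2\log2$. Hence, on the cube,
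$$\mathrm{Expl}\ge n\big(1-\tfrac12\log2-(2/3)^n\big)\ge n/5\qquad(n\ge2).$$

**Part (c).** Here subscripts denote states at time $1$. Since $N$ vanishes at most on constants, $N(y)\ge k|y_3-y_1|$ for some $k>0$. Likewise, $N$ attains a minimum $\kappa>0$ on $\{y_1-y_2=1\}$, say at $y^*$. Fix $\beta>0$ so small that
$$k\big(\tfrac14-\beta|y_3^*-y_1^*|\big)\ge2\beta\kappa .$$
Let action $a\in\{1,2,3\}$ lead to state $a$, and set
$$c_0(x,a)=\mathbf 1\{a=3\},\qquad c_1(x,a)=-\beta y^*_x,\qquad g=0,\qquad f(m)=(m_3,\,-m_3,\,m_2-m_1).$$
The Jacobian of $f$ is skew-symmetric, so the game is monotone.

For $\|\phi\|_\infty\le1/8$, we have $m_3\le e^{-3/(4\tau)}$, and
$$s:=m_1-m_2=(1-m_3)\tanh\frac{\phi_2-\phi_1}{2\tau},\qquad r=\phi+\beta y^*+(0,0,s)+O(\tau).$$
At $\phi=0$, this gives $N(r)=\beta\kappa+O(\tau)$. Elsewhere in the cube there are two cases.

- If $|s|\ge1/2$, then $N(r)\ge k|r_3-r_1|\ge2\beta\kappa-O(\tau)$.
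- If $|s|<1/2$, then $|\phi_1-\phi_2|=O(\tau)$, so $N(r)\ge\kappa|r_1-r_2|\ge\beta\kappa-O(\tau)$.

This proves the plateau. For small $\tau$, the flow never meets the first case because its loss cannot increase. Thus $m_2\ge1/4-O(\tau)$ while it stays in the cube. State $2$ costs $\beta-O(\tau)$ more than state $1$, so always choosing state $1$ saves at least $\beta/4-O(\tau)$. ∎

**Optimality of the rate in Theorem 4(a).** Let $\epsilon<1/5$, $H=2$, $\tau=1/4$, $f=g=0$ and $m_0=(1-5\epsilon,5\epsilon)$. State $1$ is absorbing, with a single free action. From state $2$ at time $0$, the agent either pays $1$ to move to state $1$ or stays for free. Both actions cost $2$ in state $2$ at time $1$.

Then $C(0)\le10\epsilon$, so the certificate flow stays in $\|\phi\|_\infty\le1/2$ up to time $1/(40\epsilon)$. On that cube, staying has probability at least $1/2$. Comparing with the policy that always moves gives
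$$\mathrm{Expl}\ge5\epsilon\big(\tfrac12-\tfrac32\tau\log2\big)>\epsilon .$$
Since $B$ and $d$ do not depend on $\epsilon$ in this family, time of order $1/\epsilon$ is necessary. ∎
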